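# On the Loss of the Supersymmetry-Breaking Zero Mode at Temperatures of Order 1/N

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parisi and Rizzo deduced from supersymmetry breaking that the Thouless-Anderson-Palmer solutions counted by the Bray-Moore saddle point of the Sherrington-Kirkpatrick model have a zero Hessian eigenvalue. We determine how far down in temperature this remains true. We consider the annealed count of solutions with self-overlap at least $1/2$, with any fixed exponential weight on the free energy, along any sequence $N\to\infty$, $T\to0$ with $NT$ bounded away from zero. We prove that the modulus of the lowest eigenvalue is of exact order $(NT)^{-1/2}$, so that it vanishes if and only if $NT\to\infty$. When $NT$ has a finite limit, supersymmetry is still broken and minima still cancel saddles, but the Hessian has a random gap of order one. Its low spectrum is then described by a Poisson-Dirichlet sequence. In the whole range we also obtain the prefactor of the number of solutions, with the modulus of the determinant kept. It is an explicit constant times $\theta^\theta e^{-\theta}/\Gamma(\theta+1)$, with $\theta$ proportional to $NT$.

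## 1 Introduction

The complexity of a mean-field spin glass measures the exponential growth, with the size $N$, of the number of solutions of the Thouless-Anderson-Palmer (TAP) equations [1]. For the Sherrington-Kirkpatrick (SK) model its annealed value was computed by Bray and Moore (BM) [2]. If each solution is counted with the sign of its Hessian determinant, the computation has a supersymmetry (SUSY), which the BM saddle point breaks [3, 4].

Aspelmeier, Bray and Moore [5] found that the Hessian has an isolated eigenvalue, and observed numerically that it vanishes at this saddle point. Parisi and Rizzo [6] gave the reason. SUSY breaking forces the determinant of the fermionic fluctuations to vanish, and the isolated eigenvalue vanishes with it. In the resulting picture the solutions come in nearly degenerate pairs, with an eigenvalue of order $N^{-1/2}$. (An argument for the order $1/N$, based on a corrected functional, is given in [7].) The finite-size corrections to the count without signs were left open in [6].

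The argument of [6] makes no use of the value of the temperature $T>0$, and the violation of SUSY does not weaken as $T\to0$. One may therefore ask whether the conclusion can be made uniform in $T$. We prove a lower bound on the eigenvalue which shows that it cannot, and we find exactly where it stops. All our results concern the annealed count of solutions with self-overlap $q\ge1/2$, for $T\to0$ with $NT$ bounded away from zero.

They are stated in section 2 and can be summarized as follows. If $NT\to\infty$, the lowest eigenvalue is isolated and has size $(NT)^{-1/2}$, with an explicit limit law. If $NT$ has a finite limit, it is neither small nor isolated. The SK model at $T$ of order $1/N$ is thus an example of SUSY breaking without a zero mode. A single formula gives the prefactor of the number of solutions in both regimes.

The mechanism is the following. The quantity that SUSY breaking sets to zero is, to leading order in $T$, the mean of $1-2\beta^2(1-q)$. Only about $NT$ spins contribute to $1-q$. The mean therefore describes an individual solution only when $NT$ is large.

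In section 3 we construct the saddle point and recover the identity of [6] on it. In section 4 we estimate the determinant of the Hessian with an error smaller than the isolated eigenvalue, using a duality formula of Brézin and Hikami [17] and Desrosiers [18]. In sections 5 and 6 we compute the prefactor, and in section 7 the spectrum.

The zero-temperature limit of the SUSY-breaking theory has been studied by replica and cavity methods in [11, 12, 13], with $N\to\infty$ taken first. At $T=0$ one counts the configurations stable against single spin flips [2, 8], and this has been done rigorously in [9, 10]. At fixed $T>0$ the closest rigorous works are the upper bound of Fan, Mei and Montanari [14] and the determinant asymptotics of Belius, Concetti and Genovese [15]; see [16] for a generalized TAP functional. These have errors $e^{o(N)}$, which do not resolve the effects considered here.

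## 2 Complexity at Low Temperature

Let $J$ be symmetric with zero diagonal and independent centered Gaussian entries of variance $1/N$ above the diagonal. With $\beta=1/T$, $m\in(-1,1)^N$ and $q=|m|^2/N$, the TAP free energy is

$$F(m)=-\frac12\,m\cdot Jm+T\sum_iI(m_i)-\frac{N\beta}4(1-q)^2,\qquad I(m)=\sum_\pm\frac{1\pm m}2\log\frac{1\pm m}2. \tag{1}$$

We use the fields $h_i=T\tanh^{-1}m_i$ as coordinates. The local susceptibilities are $\chi_i=dm_i/dh_i=\beta(1-m_i^2)$, and $X=\mathrm{diag}(\chi_i)$. A bar denotes the average over sites, and we set

$$\eta=\overline{h^2},\qquad\omega=\overline{hm},\qquad x=\overline\chi=\beta(1-q),\qquad p=(\eta,\omega,x).$$

The TAP equations and the Hessian of $F$ with respect to $m$ are

$$Jm=z:=h+xm,\qquad H=X^{-1}+x-J-\frac{2\beta}Nmm^{\mathsf T}. \tag{2}$$

The eigenvalues of $H$ are $\lambda_1\le\lambda_2\le\cdots$.

Let $\mathcal S$ be the set of solutions with $q\ge1/2$. The scalar product of (2) with $m$ shows that a nonzero solution with $q<1/2$ requires $\|J\|>\beta/2$. At low temperature, therefore, $\mathcal S$ omits only $m=0$, except on an event of exponentially small probability.

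Fix $u\in\mathbb R$. The weighted number of solutions and the annealed law $\hat{\mathbb P}$ are defined by

$$\mathcal N=\mathbb E\sum_{m\in\mathcal S}e^{uF(m)},\qquad\hat{\mathbb E}\,\psi=\frac1{\mathcal N}\,\mathbb E\sum_{m\in\mathcal S}e^{uF(m)}\psi(m,J). \tag{3}$$

No signs appear in (3). The total number corresponds to $u=0$.

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Let $b$ be the unique root of $\varphi(b)/\Phi(b)-b=u$, and put

$$\rho=\frac{\varphi(b)}{\Phi(b)},\qquad\omega_0=b+\rho,\qquad\theta=\frac{\rho NT}2. \tag{4}$$

At $u=0$ we have $\rho=b=0.506\ldots$. The zero-temperature law of the fields is $\mu_0(dh)=\mathcal Z_0^{-1}e^{-h^2/2+b|h|}dh$. Under it $|h|$ has mean $\omega_0$, variance $v=1-\rho\omega_0$, and density $\rho$ at the origin. Note that $v<1$ whatever the value of $b$.

To write the BM saddle point in these variables, set $q=1-Tx$ and

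$$\Psi(p)=-\frac\eta{2q}+\frac14\Big(\frac\omega q-x\Big)^2-\frac12\log(2\pi q)-u\Big(\frac\omega2+\frac{xq}2+\frac{Tx^2}4\Big). \tag{5}$$

The saddle point consists of a vector $p_*=(\eta_*,\omega_*,x_*)$ and a probability measure $\mu$, with average $\langle\cdot\rangle$, such that

$$\mu(dh)=\mathcal Z^{-1}e^{\nabla\Psi(p_*)\cdot(h^2,hm,\chi)+uTI(m)}dh,\qquad p_*=\langle(h^2,hm,\chi)\rangle. \tag{6}$$

Its action is $\Sigma=\Psi(p_*)-\nabla\Psi(p_*)\cdot p_*+\log\mathcal Z$. We use a family of solutions of (6) with $p_*\to(\int h^2d\mu_0,\omega_0,0)$ as $T\to0$. Its existence is proved in section 3.

On a supersymmetric saddle point a Ward identity [4] requires the vanishing of

$$k=\frac12\Big(\frac\omega q-x+uq\Big). \tag{7}$$

On our saddle point $k\to(\omega_0+u)/2=\rho>0$. Thus SUSY is broken, by an amount equal to the density of vanishing fields.

The standing assumption is

$$u\text{ is fixed},\qquad N\to\infty,\qquad T=T_N\to0,\qquad\liminf NT>0. \tag{8}$$

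**Theorem 1.** *Under (8),*

$$\mathcal N=(1+o(1))\,A\,\frac{2\,\theta^\theta e^{-\theta}}{\Gamma(\theta+1)}\,e^{N\Sigma},\qquad A=\frac{e^{\rho\omega_0-\omega_0^2/4}}{\sqrt{1+\rho\omega_0}}. \tag{9}$$

*In $\hat{\mathbb P}$-probability, $F/N\to-\omega_0/2$ and $k\to\rho$. The probabilities of a minimum and of a saddle of index one both tend to $1/2$.*

**Theorem 2.** *Assume (8) and $NT\to\infty$. Under $\hat{\mathbb P}$, the law of $\sqrt\theta\,\lambda_1/\rho$ converges to the law with density $\frac12|r|e^{-r^2/2}$ on $\mathbb R$. Moreover $\lambda_2\ge\rho/(10\log\theta)$ with probability tending to one.*

For finite $\theta$, take the points $\zeta_1>\zeta_2>\cdots$ of a Poisson process of intensity $\theta e^{-s}ds/s$ on $(0,\infty)$. Set $G=\sum_j\zeta_j$ and reweight the law by $|\theta-G|$. Equivalently [19], $G$ has density proportional to $|\theta-G|\,G^{\theta-1}e^{-G}$, and $\zeta/G$ is an independent Poisson-Dirichlet sequence of parameter $\theta$. Let $\ell_1<\ell_2<\cdots$ be the roots of

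$$\sum_j\frac{\zeta_j}{1-\ell\zeta_j}=\theta. \tag{10}$$

Almost surely none of them is zero, because $G\ne\theta$.

**Theorem 3.** *Assume (8), and suppose that $\rho NT/2$ has a finite limit, again denoted by $\theta$. The following hold under $\hat{\mathbb P}$.*

*(a) For every $j$, $(\lambda_1,\dots,\lambda_j)$ converges in law to $\rho(\ell_1,\dots,\ell_j)$.*

*(b) Order the sites by decreasing $\chi_i$ and multiply coordinate $i$ by $\operatorname{sgn}m_i$. The unit eigenvector of $\lambda_1$ then converges in law in $\ell^2$, up to sign, to the normalization of $(\zeta_j/(1-\ell_1\zeta_j))_j$.*

*(c) Let $y=2\beta^2(1-q)$, and let $\tilde y$ be the other root of $te^{-t}=ye^{-y}$. With probability tending to one there is a second solution $m'$ with the same signs as $m$, such that $\chi_i'/\chi_i=\tilde y/y+o(1)$ uniformly in $i$. One of the two is a minimum and the other has index one.*

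Passing to subsequences, we see that under (8) both $\sqrt{NT}\,|\lambda_1|$ and its inverse are tight. Each of $\lambda_1$ and $\lambda_1/\lambda_2$ tends to zero in probability if and only if $NT\to\infty$. The threshold thus does not depend on how the Hessian is normalized.

Below, $N$ is large, $T$ is small, and $C,c$ are positive constants independent of both.

## 3 The Saddle Point

**Lemma 1.** *For small $T$, (6) has a solution with $p_*\to(\int h^2d\mu_0,\omega_0,0)$ as $T\to0$. For any such family,*

$$\langle(1+|h|)\,\chi e^{\rho\chi/2}\rangle\le CT, \tag{11}$$

$$2\beta\langle f(\chi)\rangle\to\rho\int_0^\infty f(s)e^{-\rho s}\frac{ds}s \tag{12}$$

*for continuous $f$ with $|f(s)|\le Cse^{\rho s/2}$, and*

$$\langle e^{t(hm-\omega_*)}\rangle\le e^{3t^2/5}\qquad\text{for all }t\in\mathbb R. \tag{13}$$

*Proof.* Replace $\nabla\Psi(p_*)$ in the definition of $\mu$ by a vector $a$ in the box

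$$|a_1+\tfrac12|\le\varepsilon^2,\qquad|a_2-b|\le\varepsilon,\qquad|a_3+\rho|\le\varepsilon.$$

We need a fixed point of $a\mapsto\nabla\Psi(\langle(h^2,hm,\chi)\rangle_a)$. As $T\to0$ we have $hm\to|h|$ and $\chi\to0$ for $h\ne0$, while $\chi e^{a_3\chi}$ stays bounded. The map therefore converges uniformly to

$$a\mapsto\Big(-\frac12,\ \frac{\omega(a)-u}2,\ -\frac{\omega(a)+u}2\Big),$$

where $\omega(a)$ is the mean of $|h|$ under the weight $e^{a_1h^2+a_2|h|}$. Since $\omega(a)-\omega_0=v(a_2-b)+O(\varepsilon^2)$, the limit sends the box into its interior for small $\varepsilon$. Brouwer's theorem gives a fixed point for small $T$, and we let $\varepsilon\to0$ slowly with $T$.

The density of $\mu$ is at most $Ce^{-h^2/4-3\rho\chi/4}$, and it converges to that of $\mu_0$ for $h\neq0$. Since $\chi\,dh=dm$, the left side of (11) is at most $C\int_{-1}^1e^{-\rho\beta(1-m^2)/4}dm\le CT$.

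From $d\chi/dh=-2\beta m\chi$, the density of $\chi$ on $(0,\beta)$ is

$$\frac{T\,r_T(s)\,e^{a_3s}}{s\sqrt{1-Ts}},$$

where $r_T$ is uniformly bounded and tends pointwise to $1/\mathcal Z_0=\rho/2$. The range $s>\beta/2$ contributes $O(\beta e^{-\rho\beta/8})$ to (12). Dominated convergence applies to the rest.

The logarithm of the left side of (13) is at most $0.55t^2+C(1+|t|)$, because $|hm|\le|h|$ and $a_1\to-1/2$. This settles $|t|\ge t_0$ for a fixed $t_0$. For $|t|\le t_0$ its second derivative converges uniformly to the variance of a unit Gaussian centered at $b+t$ and conditioned to be positive. That variance is less than one. ∎

In particular $2\beta x_*\to1$, $2\beta\langle\chi^2\rangle\to1/\rho$, and $\langle\chi^j\rangle=O(T)$ for each $j\ge1$. Also

$$\Sigma\to\Sigma_0:=\log\mathcal Z_0-\tfrac12\log2\pi-\omega_0^2/4.$$

For complex $t$ let $\chi_t=\chi/(1+t\chi)$ and $\alpha_j(t)=q^{-1}\overline{\chi_th^jm^{2-j}}$ for $j=0,1,2$. Define

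$$s(t)=(1-\alpha_1(t))^2-\alpha_0(t)\Big(\alpha_2(t)+2\beta q-\frac\omega q+t\Big). \tag{14}$$

Let $s_*$ be $s(0)$ with all site averages replaced by averages under $\mu$. Up to a factor, this is the quantity evaluated numerically in [5] and identified with the fermionic determinant in [6]. The next lemma is thus the identity of Parisi and Rizzo. We prove it by integration by parts.

**Lemma 2.** *For small $T$, $s_*=0$.*

*Proof.* All quantities refer to $\mu$, and $t=0$. Put $d=(\omega/q-x)/2$, so that $k=d+uq/2$. From (5),

$$\nabla\Psi=\Big(-\frac1{2q},\ \frac dq-\frac u2,\ -\gamma\Big),\qquad\gamma=k+T\,\frac{\eta-2d\omega-q}{2q^2}.$$

The logarithmic derivative of the density of $\mu$ is therefore

$$\sigma(h)=-\frac hq+\Big(\frac dq-\frac u2\Big)m+\frac kq\,h\chi+2\beta\gamma\,m\chi.$$

The identities $\langle\chi+m\sigma\rangle=0$ and $\langle1+h\sigma\rangle=0$ become

$$k(1-\alpha_1)=2\beta\gamma q\,\alpha_0,\qquad k\Big(\alpha_2+2\beta q-\frac\omega q\Big)=2\beta\gamma q\,(1-\alpha_1).$$

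In the second we have eliminated $\eta$ by the formula for $\gamma$. Multiply the first by $1-\alpha_1$ and the second by $\alpha_0$, and subtract. This gives $ks_*=0$, and $k\ne0$. ∎

## 4 The Determinant of the Hessian

Fix $h$ with $q\ge1/2$, and let $\mathbb E_h$ be the expectation given $Jm=z$. Put

$$R=e^{-Nx^2/2}\det(XH),\qquad\kappa_B=\overline{\chi_B^2},\qquad\kappa=\kappa_0.$$

Here $1-\kappa$ is Plefka's parameter $x_P$, and the real number $B$ plays the role of the parameter of the same name in [2]. To locate eigenvalues we also need $\det(H-\lambda)$, for which we define

$$\lambda(B)=x-B-\overline{\chi_B}=-B(1-\overline{\chi\chi_B}),\qquad R_B=\frac{\det\big(X(H-\lambda(B))\big)}{e^{N(\overline{\chi_B})^2/2}\prod_i(1+B\chi_i)}. \tag{15}$$

Let $S_B=s(B)-\lambda(B)\alpha_0(B)$. Then $R_0=R$ and $S_0=s(0)$.

**Lemma 3.** *Under (8), for every $h$ with $q\ge1/2$,*

$$(\mathbb E_hR^2)^{1/2}\le N^4e^{C(1+|z|^2/N)}\min\Big\{1,\ e^{-Nx^2/2}\prod_i\big(1+(1+x)\chi_i\big)\Big\}. \tag{16}$$

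*Suppose also that $\eta+x^2\le L$, $\kappa\le1/8$, $|B|\le1$ and $|B|\max_i\chi_i\le1/2$. Then, with $K=1+\beta\kappa$,*

$$\mathbb E_h(R_B-S_B)^2\le C_L\Big(\kappa S_B^2+\frac{K|S_B|}{\sqrt N}+\frac{K^2}N\Big). \tag{17}$$

*Proof.* **Restoring the diagonal.** Let $W$ be a GOE matrix, with variance $1/N$ off the diagonal and $2/N$ on it. Put $n=m/|m|$ and $P=1-nn^{\mathsf T}$. Conditioning $W$ on $Wm=z$ gives the law of

$$J'=J_0+PWP,\qquad J_0=\frac{zn^{\mathsf T}+nz^{\mathsf T}-(z\cdot n)nn^{\mathsf T}}{|m|}. \tag{18}$$

The diagonal of $J'$ has covariance $2Q/N$, where $Q_{ij}=P_{ij}^2$. Since $n_i^2\le2/N$, we have $\|Q-1\|\le6/N$, and the mean of the diagonal has Euclidean norm at most $6|z|/N$. Let $D=Q^{-1}(J'_{ii})_i$. The covariance of $J'$ with $J'_{ii}$ is $2Pe_ie_i^{\mathsf T}P/N$, so Gaussian regression shows that

$$J=J'-P\,\mathrm{diag}(D)\,P \tag{19}$$

is independent of $D$ and has the law of $J'$ conditioned on a zero diagonal. This is the law of the couplings under $\mathbb E_h$.

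Fix $J$, a symmetric matrix $M$ and a number $S$. The function $f(D)=\det(M-J-P\,\mathrm{diag}(D)P)-S$ is affine in each $D_i$. Hence $f(0)=\mathbb Ef(D')$, where the $D_i'$ are independent centered Gaussians of variance $2/N$.

The second moment, under the law of $D$, of the density of $D'$ relative to $D$ is

$$\prod_j\frac{\nu_j}{\sqrt{2\nu_j-1}}\exp\frac{a_j^2}{2\nu_j-1}.$$

Here $\nu_j=1+O(1/N)$ are the eigenvalues of $Q^{-1}$, and $a_j$ are the coordinates of $\sqrt{N/2}\,\mathbb ED$ in its eigenbasis. Since $|a|^2\le C|z|^2/N$, the Cauchy-Schwarz inequality yields

$$\mathbb E_h(\det(M-J)-S)^2\le e^{C(1+|z|^2/N)}\,\mathbb E(\det(M-J')-S)^2. \tag{20}$$

It is therefore enough to prove the lemma with $J'$ in place of $J$.

**The first two moments.** Let $\xi_1,\xi_2$ be independent standard Gaussians, $\tau_j=i\xi_j/\sqrt N$, and $w=(\xi_1-\xi_2)^4/12$, so that $\mathbb Ew=1$. For symmetric $M$ and $\Pi(t)=\det(M+tP)$,

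$$\mathbb E\det(M-PWP)=\mathbb E\,\Pi(\tau_1),\qquad\mathbb E\det(M-PWP)^2=\mathbb E[w\,\Pi(\tau_1)\Pi(\tau_2)]. \tag{21}$$

These are cases of the duality of [17, 18], and can be checked as follows. A Schur complement and continuity in $n\cdot Mn$ reduce them to the case $P=1$. On functions of the eigenvalues $a_i$ of $M$, adding $W$ and averaging acts as $e^{\mathcal L/N}$, where

$$\mathcal L=\sum_i\partial_i^2+\sum_{i<j}\frac{\partial_i-\partial_j}{a_i-a_j}.$$

Direct differentiation shows that $\mathcal L$ acts on $\prod_i(a_i+t)$ as $-\frac12\partial_t^2$, and on $\prod_i(a_i+t_1)(a_i+t_2)$ as $-\mathcal L'$, where

$$\mathcal L'=\frac12(\partial_{t_1}^2+\partial_{t_2}^2)+2\,\frac{\partial_{t_1}-\partial_{t_2}}{t_1-t_2}.$$

In the coordinates $(t_1\pm t_2)/\sqrt2$, the operator $\mathcal L'$ generates a Brownian motion and a five-dimensional Bessel process. Started at the origin and symmetrized, their law at time one has density $w$ relative to the standard Gaussian. Exponentiating the operators on these polynomials gives (21).

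Now take $M=X^{-1}+x-\lambda-J_0-2\beta q\,nn^{\mathsf T}$. Then

$$M+(t-x+\lambda)P=X^{-1}+t-\frac{hn^{\mathsf T}+nh^{\mathsf T}}{|m|}+\Big(\frac\omega q-2\beta q-t-\lambda\Big)nn^{\mathsf T}.$$

The determinant formula for a perturbation of rank two gives

$$\det X\cdot\Pi(t-x+\lambda)=\big(s(t)-\lambda\alpha_0(t)\big)\prod_i(1+t\chi_i). \tag{22}$$

By (21) we must integrate this polynomial along the line $\operatorname{Re}t=x-\lambda$. For any polynomial $f$, moving the contour to $\operatorname{Re}t=B$ gives

$$\mathbb Ef(x-\lambda+\tau)=e^{N(x-\lambda-B)^2/2}\,\mathbb E\big[f(B+\tau)e^{-N(x-\lambda-B)\tau}\big]. \tag{23}$$

In the double integral both contours move together, so $w$ is unchanged.

**Proof of (16).** Take $\lambda=0$. For $\operatorname{Re}t\ge0$ we have $|\chi_t|\le\chi$ and $|t\chi_t|\le1$. Also $\chi|h|\le1$ and $\chi h^2\le1$. Hence

$$|s(t)|\le C\beta^2(1+\omega)\le CN^2(1+|z|^2/N).$$

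Without moving the contour, the inequality $\max(1,r)\le e^{r^2/4}$ gives

$$\prod_i|1+(x+\tau)\chi_i|\le e^{\xi^2/4}\prod_i\big(1+(1+x)\chi_i\big).$$

This proves the second bound in (16).

For the first, take the smallest $B\ge0$ with $\kappa_B\le1-1/N$. We have $\prod_i|1+\tau\chi_{B,i}|\le e^{\kappa_B\xi^2/2}$ and $\mathbb E[we^{\kappa_B(\xi_1^2+\xi_2^2)/2}]=(1-\kappa_B)^{-3}$. Thus

$$(\mathbb ER^2)^{1/2}\le N^{3/2}e^{N\phi(B)}\sup_{\operatorname{Re}t\ge0}|s(t)|,\qquad\phi(B)=\frac{B^2}2-Bx+\overline{\log(1+B\chi)}.$$

Here $\phi(0)=\phi'(0)=0$. If $B>0$, then $\phi''(t)=1-\kappa_t\le1/N$ on $[0,B]$, and $B^2\le1/\kappa_B\le2$. So $N\phi(B)\le1$ in all cases.

**Proof of (17).** Take $\lambda=\lambda(B)$ in (23). With the normalization (15), the integrand is

$$(s-\lambda\alpha_0)(B+\tau)\prod_i(1+\tau\chi_{B,i})e^{-\tau\chi_{B,i}}=:S_B+\epsilon(\xi).$$

For real $r$ we have $|(1+ir)e^{-ir}-1|\le r^2/2$. Since $\kappa_B\le4\kappa\le1/2$, the product differs from one by at most $2\kappa\xi^2e^{\xi^2/4}$.

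On the contour, $|\chi_t|\le2\chi$, $|\partial_t\chi_t|\le4\chi^2$ and $|\partial_t(t\chi_t)|\le4\chi$. The derivative of $s-\lambda\alpha_0$ there is therefore at most $C_LK$ in modulus. It follows that

$$|\epsilon(\xi)|\le C_L\big(\kappa|S_B|+K/\sqrt N\big)(1+\xi^2)e^{\xi^2/4}.$$

By (21),

$$\mathbb E(R_B-S_B)^2=\mathbb E[w\,\epsilon(\xi_1)\epsilon(\xi_2)]+2S_B\,\mathbb E[(w-1)\epsilon(\xi_1)],$$

which gives (17). ∎

We record a consequence of (18) and (19). When $\eta+x^2\le L$, the Gaussian variables $J_{ij}$ and $D_i$ have means $O(N^{-1/2})$ and variances $O(1/N)$. So, uniformly in such $h$, with probability tending to one,

$$\max_{ij}|J_{ij}|+\max_i|D_i|\le N^{-1/3}. \tag{24}$$

## 5 The Prefactor with the Modulus (I)

In this section we reduce the count to an expectation over independent fields with law $\mu$.

The vector $Jm$ is Gaussian with covariance $V=V_0-\frac2N\mathrm{diag}(m_i^2)$, where $V_0=q+mm^{\mathsf T}/N$. The eigenvalues of $V_0$ are $q$ and $2q$, so $V$ is nondegenerate for $q\ge1/2$. Let $g_V$ and $g_{V_0}$ be the corresponding densities, and let $\Lambda=g_V(z)/g_{V_0}(z)$. We have

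$$\frac{|z|^2}N=\eta+2x\omega+x^2q,\qquad\frac{z\cdot m}N=\omega+xq,$$

and on a solution $F/N=-(\omega+xq)/2+T\overline I-Tx^2/4$. Substitute these into the weighted Kac-Rice formula [20, Chapter 6],

$$\mathcal N\,\hat{\mathbb E}\psi=\int_{q\ge1/2}g_V(z)\,\mathbb E_h\big[e^{uF}|\det H|\,\psi\big]\,dm.$$

Since $dm=\det X\,dh$, the result is

$$\mathcal N\,\hat{\mathbb E}\psi=\frac1{\sqrt2}\int_{q\ge1/2}e^{N\Psi(p)+NuT\overline I}\,\Lambda\;\mathbb E_h[|R|\psi]\,dh. \tag{25}$$

We take $|\psi|\le1$. Because $\|V-V_0\|\le2/N$, we have $|\log\Lambda|\le C(1+|z|^2/N)$. With $d=(\omega/q-x)/2$ one finds $V_0^{-1}z=(h-dm)/q$. For bounded $\eta+x^2$, expansion to first order in $V-V_0$ then gives

$$\log\Lambda=1-q^{-2}\,\overline{m^2(h-dm)^2}+O(1/N). \tag{26}$$

We split (25) into three regions, using a large constant $L$ and $c_0=\rho/400$.

**The region $\eta+x^2>L$.** We have $g_{V_0}(z)\le e^{-|z|^2/4}$ and $|z|^2\ge N(\eta+x^2)/2$. Also $|F|\le CN(1+\sqrt\eta+x)$, and $\prod_i(1+(1+x)\chi_i)\le(1+x+x^2)^N\le e^{2Nx}$. By (16) the integrand is at most $\exp(CN-N(\eta+x^2)/10)$. The integral is thus at most $e^{CN-NL/20}$, with $C$ independent of $L$. We fix $L>1+\int h^2d\mu_0$ so large that this is below $e^{N(\Sigma-1)}$.

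**The region $\eta+x^2\le L$, $x>c_0$.** Put $\Delta=\overline{|h|}-\omega_0$, which is bounded here. Using $0\le|h|-hm\le T$ and (4), we find

$$\Psi-\frac{x^2}2=-\frac\eta2+b\,\overline{|h|}-\frac12\log2\pi-\frac{\omega_0^2}4-\rho x+\frac{\Delta^2}2-\frac{(\Delta+x)^2}4+O(T).$$

Drop the negative square, and use $-\rho x\le-\rho c_0/2-\rho x/2$. By the second bound in (16), the region contributes at most

$$e^{N(\Sigma_0-\rho c_0/2+o(1))}\int_{|\Delta|\le C}e^{N\Delta^2/2}\,d\nu^{\otimes N},\qquad\nu=(1+C\chi e^{-\rho\chi/2})\mu_0.$$

For all real $t$,

$$\int e^{t(|h|-\omega_0)}d\nu\le(1+CT)e^{t^2/2}.$$

For the part $\mu_0$ this holds because all the tilted variances are below one. For the other part use $t(|h|-\omega_0)\le t^2/2+(|h|-\omega_0)^2/2$. The measure $e^{(|h|-\omega_0)^2/2}\mu_0$ has bounded density $Ce^{-\rho|h|}$, and $\int\chi e^{-\rho\chi/2}dh\le CT$.

Chernoff's bound now gives $\nu^{\otimes N}(|\Delta|>r)\le2e^{CNT-Nr^2/2}$. The integral is therefore at most $CNe^{CNT}=e^{o(N)}$, and the region contributes $O(e^{N\Sigma-cN})$.

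**The region $\mathcal D=\{\eta+x^2\le L,\ x\le c_0\}$.** Let $\mathbf P$ be the law under which the $h_i$ are independent with law $\mu$ and, given $h\in\mathcal D$, the matrix $J$ is conditioned on $Jm=z$. Its expectation is $\mathbf E$. We have $\mathbf P(\mathcal D)\to1$.

Write $\delta p=p-p_*$. By (6),

$$e^{N\Psi(p)+NuT\overline I}\,dh=e^{N\Sigma+U}\,d\mu^{\otimes N},\qquad U=N\big(\Psi(p)-\Psi(p_*)-\nabla\Psi(p_*)\cdot\delta p\big).$$

On bounded sets the Hessian of $\Psi$ differs from that of $(\omega-x)^2/4$ by $O(T)$. Hence, on $\mathcal D$,

$$U=\frac N4(\delta\omega-\delta x)^2+O(NT|\delta p|^2)\le N\Big(\frac{\delta\omega^2}3+2\,\delta x^2+CT\,\delta\eta^2\Big). \tag{27}$$

We claim that

$$\mathbf E[1_{\mathcal D}\,e^{1.1U}]\le C. \tag{28}$$

Apply Hölder's inequality to the three terms of (27), with exponents $1.1$, $22$ and $22$.

For the first term, (13) and Gaussian linearization give $\mathbf Ee^{aN\delta\omega^2}\le(1-2.4a)^{-1/2}$. This is finite at $a=1.21/3$.

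For the second, (11) gives $\log\langle e^{t(\chi-x_*)}\rangle\le CTt^2$ for $|t|\le\rho/4$. Taking $t=\pm100r$, we get $\mathbf P(|\delta x|>r)\le2e^{-60Nr^2}$ for $r\le c_0$. Since $|\delta x|\le c_0$ on $\mathcal D$, this bounds $\mathbf E[1_{\mathcal D}e^{50N\delta x^2}]$.

For the third, Bernstein's inequality gives $\mathbf P(|\delta\eta|>r)\le2e^{-cNr^2}$ for $r\le L$. This suffices because $T\to0$, and (28) follows.

Collecting the three regions, uniformly in $|\psi|\le1$,

$$e^{-N\Sigma}\mathcal N\,\hat{\mathbb E}\psi=\frac1{\sqrt2}\,\mathbf E\big[1_{\mathcal D}\,e^U\Lambda\,|R|\,\psi\big]+O(e^{-cN}). \tag{29}$$

## 6 The Prefactor with the Modulus (II)

At the saddle point the quantity $s(0)$, which approximates $R$, is zero. The prefactor is therefore set by its fluctuations. We show that these are given by

$$Y=2\beta\sqrt\theta\,(x_*-x)=\frac\rho{\sqrt\theta}\sum_i(x_*-\chi_i).$$

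By Rosenthal's inequality, $\langle\chi^j\rangle=O(T)$ and $NT\ge c$, both $Y$ and $\beta\kappa$ are bounded in every $L^j(\mathbf P)$.

Since $m^2=1-T\chi$, (14) at $t=0$ reads

$$s(0)=-2\beta x+2\kappa+(1-\alpha_1)^2-\alpha_0(\alpha_2-\omega/q).$$

Subtract the same expression for $\mu$, which vanishes by Lemma 2. On $\mathcal D$, the terms after the first are uniformly Lipschitz functions of the site averages of $\chi^2$, $\chi m^2$, $\chi hm$, $\chi h^2$, $hm$ and $\chi$. Each of these averages deviates from its mean by $O(N^{-1/2})$ in every $L^j$. Consequently

$$1_{\mathcal D}\big(\sqrt\theta\,s(0)-Y\big)=O(\sqrt T)\quad\text{in every }L^j. \tag{30}$$

On $\mathcal D\cap\{\kappa\le1/8\}$, (17) now shows that $\theta\,\mathbb E_h(R-s(0))^2$ is $O(\sqrt T)$ in every $L^j$. The event $\kappa>1/8$ has probability $O(N^{-j})$ for every $j$, and on its intersection with $\mathcal D$ the bound (16) is polynomial in $N$. Since $\Lambda$ is bounded on $\mathcal D$, Hölder's inequality and (28) turn (29) into

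$$\sqrt\theta\,e^{-N\Sigma}\mathcal N\,\hat{\mathbb E}\psi=\mathbf E[\Omega\psi]+o(1),\qquad\Omega=\frac1{\sqrt2}1_{\mathcal D}\,e^U\Lambda\,|Y|. \tag{31}$$

The error is uniform in $|\psi|\le1$, and $\Omega$ is uniformly integrable.

Put $Z_N=\sqrt N\,\delta\omega$. The variance of $\sqrt N\,\delta x$ is $O(T)$, so (27) gives $U-Z_N^2/4\to0$ in probability. By (26) and the law of large numbers,

$$\log\Lambda\to1-v-\omega_0^2/4=\rho\omega_0-\omega_0^2/4.$$

It remains to find the joint limit of $Z_N$ and $Y$. By passing to subsequences we may assume that $\theta$ converges in $(0,\infty]$.

Suppose that $\theta\to\infty$. The variances of $Z_N$ and $Y$ tend to $v$ and $1$. Their covariance is $O(\sqrt T)$ by (11). The third absolute moments of their summands add up to $O(N^{-1/2})$ and $O(\theta^{-1/2})$. By Lyapunov's theorem, $(Z_N,Y)$ converges to a pair $(Z,Y_\infty)$ of independent centered Gaussians with variances $v$ and $1$.

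Suppose that $\theta$ has a finite limit. For continuous $f$ with $0\le f(s)\le Cs$, (11) and (12) give

$$\Big\langle e^{it(hm-\omega_*)/\sqrt N-f(\rho\chi)}\Big\rangle=1-\frac1N\Big(\frac{vt^2}2+\theta\int_0^\infty(1-e^{-f(s)})e^{-s}\frac{ds}s+o(1)\Big),$$

the mixed term being $O(T/\sqrt N)$. So $Z_N$ converges to the same Gaussian $Z$, and the points $\rho\chi_i$ converge to an independent Poisson process $\zeta$ of intensity $\theta e^{-s}ds/s$. By (12), the expected sum of the points below $\varepsilon$ is asymptotically $O(\varepsilon)$. The ranked sequence therefore converges in law in $\ell^1$. In particular $Y\to Y_\infty=(\theta-G)/\sqrt\theta$, where $G$ has the Gamma law of parameter $\theta$.

In both cases $2^{-1/2}\mathbb Ee^{Z^2/4}=(2-v)^{-1/2}=(1+\rho\omega_0)^{-1/2}$, and hence

$$\mathbf E\,\Omega\to A\,\mathbb E|Y_\infty|.$$

For finite $\theta$, the identity $(\theta-s)s^{\theta-1}e^{-s}=(s^\theta e^{-s})'$ gives

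$$\mathbb E(\theta-G)_+=\mathbb E(G-\theta)_+=\frac{\theta^\theta e^{-\theta}}{\Gamma(\theta)}. \tag{32}$$

With (31) this proves (9). For $\theta\to\infty$ we obtain the prefactor $A\sqrt{2/(\pi\theta)}$, which is (9) by Stirling's formula.

Formula (31) also transfers limits from $\mathbf P$ to $\hat{\mathbb P}$. Events whose $\mathbf P$-probability tends to one have $\hat{\mathbb P}$-probability tending to one. This gives the limits of $F/N$ and $k$ in Theorem 1. Further, suppose that an observable converges under $\mathbf P$, jointly with the variables above, to a function of $Y_\infty$ or of $\zeta$. Then under $\hat{\mathbb P}$ it converges to the same function, with the law reweighted by $|Y_\infty|$.

As a check on the constant, take $u=0$, where $A=1.0505\ldots$. The mean number of configurations stable against single flips is $2^N\mathbb E\,\Phi(\xi/\sqrt{N-2})^N$, with $\xi$ a standard Gaussian [9, 10]. Laplace's method gives $(A+o(1))e^{N\Sigma_0}$. The factor depending on $\theta$ in (9) tends to $2$ as $\theta\to0$, as one expects from one minimum and one saddle for each such configuration.

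## 7 The Lowest Eigenvalue

By the transfer principle of section 6 we may work under $\mathbf P$ and on $\mathcal D$. Error terms are understood in probability.

**Proof of Theorem 2.** By (11) and a union bound, $\max_i\chi_i\le(4/\rho)\log\theta$ with probability tending to one.

We first bound $\lambda_2$. Restricting $H$ to $n^\perp$ and using (18) and (19),

$$\lambda_2\ge\lambda_{\min}(X^{-1}+x-W)-\max_i|D_i|.$$

For unit vectors $e,e'$ we have $\mathbb E(e\cdot We-e'\cdot We')^2\le4|e-e'|^2/N$. By the Sudakov-Fernique inequality [21, Theorem 2.2.3], of two Gaussian processes with equal means, the one with larger increments has the larger expected maximum. Let $g$ be a standard Gaussian vector and $t=\rho/(8\log\theta)$, so that $t\chi_i\le1/2$. Then, at fixed $h$,

$$\begin{aligned}\mathbb E\max_{|e|=1}e\cdot(W-X^{-1})e&\le-t+\mathbb E\max_{e\in\mathbb R^N}\Big(\frac{2g\cdot e}{\sqrt N}-e\cdot(X^{-1}-t)e\Big)\\&=-t+\overline{\chi_{-t}}\ \le\ x-t(1-2\kappa).\end{aligned}$$

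The maximum on the left has fluctuations $O(N^{-1/2})$ by Gaussian concentration. Since $\kappa\to0$, (24) gives $\lambda_2\ge\rho/(10\log\theta)$ with probability tending to one.

To locate $\lambda_1$, fix $r\in\mathbb R$ and take $B=-\rho r/\sqrt\theta$. Then $|B|\max_i\chi_i\to0$ and $\sqrt\theta\,\lambda(B)\to\rho r$. Using $\chi_B-\chi=-B\chi\chi_B$ in (14), we find

$$S_B=s(0)+2\beta B\,\overline{\chi\chi_Bm^2}+O\big(|B|(x+\kappa)\big).$$

The variable $2\beta\,\overline{\chi^2m^2}$ has mean tending to $1/\rho$ and variance $O(1/\theta)$. Also $\chi_B/\chi\to1$ uniformly over the sites. Hence (30) and (17) give

$$\sqrt\theta\,R_B=Y-r+o(1).$$

The normalization in (15) is positive, and $\lambda(B)<\lambda_2$ with probability tending to one. So $\lambda_1-\lambda(B)$ has the sign of $R_B$, which is the sign of $Y-r$ with probability tending to one. Applying this on an arbitrarily fine and wide finite grid of values of $r$, we obtain

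$$\sqrt\theta\,\lambda_1/\rho-Y\to0.$$

Under $\hat{\mathbb P}$ the limit is the standard Gaussian law reweighted by $|r|$. ∎

**Proof of Theorem 3.** Reorder the sites and change signs as in (b). From (2),

$$X^{1/2}HX^{1/2}=1-ff^{\mathsf T}+E,\qquad f=\sqrt{2\beta/N}\,X^{1/2}m,\qquad E=X^{1/2}(x-J)X^{1/2}. \tag{33}$$

The sum $\sum_i\chi_i=Nx$ is tight. By (24),

$$\|E\|\le\big(x+\max_{ij}|J_{ij}|\big)\sum_i\chi_i\to0.$$

Also $m_i^2=1-T\chi_i\to1$ uniformly, and $2\beta/N\to\rho/\theta$. Thus $f$ converges in law in $\ell^2$ to $(\sqrt{\zeta_j/\theta})_j$, and $|f|^2=y+o(1)$ converges to $G/\theta$. The limit differs from one almost surely. By Sylvester's law of inertia, with probability tending to one, $H$ has index zero if $y<1$ and index one if $y>1$.

Invert (33) and extend the matrices by zero to $\ell^2$. We obtain the convergence in law, in operator norm,

$$\rho H^{-1}\to\mathrm{diag}(\zeta)+\frac{\zeta\zeta^{\mathsf T}}{\theta-G}.$$

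The limit is compact, and the $\zeta_j$ are distinct and positive. Its eigenvalue equation at $1/\ell$ forces the eigenvector to be proportional to $(\zeta_j/(1-\ell\zeta_j))_j$, and then reduces to (10). Its nonzero eigenvalues are therefore the simple eigenvalues $1/\ell_j$. Convergence in norm gives the convergence of these eigenvalues and of their eigenvectors. The statement on the index excludes further negative eigenvalues of $H$. This proves (a) and (b).

For (c) we discard an event of arbitrarily small probability. We may then assume that (24) holds, that $\sum_i\chi_i$ is bounded, and that $y$ lies in a compact subset of $(0,\infty)\setminus\{1\}$. We look for a solution of the form

$$h_i'=h_i-\tfrac12Ta_i\operatorname{sgn}m_i,$$

with $\|a\|_\infty$ bounded. Since $e^{-2\beta|h_i|}=O(T)$ uniformly in $i$, the signs do not change, and

$$\chi_i'=\chi_ie^{a_i}(1+O(T)),\qquad|m_i'-m_i|=O(T\chi_i).$$

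Subtract the TAP equations for $m$ from those for $m'$, and multiply by $2\beta\operatorname{sgn}m_i$. With $\pi_j=2\beta\chi_j/N$, so that $\sum_j\pi_j=y$, they become

$$\Theta_i(a):=a_i+y-\sum_j\pi_je^{a_j}=\varepsilon_i(a),$$

where $\varepsilon$ is continuous and $\|\varepsilon(a)\|_\infty=O(N^{-1/3})$.

The map $\Theta$ vanishes at $a^0=(\tilde y-y)\mathbf 1$, because $e^{\tilde y-y}=\tilde y/y$. Its derivative there has the inverse

$$\mathcal M=1+\frac{\tilde y}{y(1-\tilde y)}\,\mathbf 1\pi^{\mathsf T}.$$

Both $\mathcal M$ and the second derivative of $\Theta$ near $a^0$ are bounded in the supremum norm, uniformly in $N$. The map $a\mapsto a-\mathcal M(\Theta(a)-\varepsilon(a))$ therefore sends the ball $\|a-a^0\|_\infty\le N^{-1/4}$ into itself. Brouwer's theorem gives the solution $m'$.

Finally, (33) applies to $m'$ with $|f|^2=\tilde y+o(1)$. The numbers $y$ and $\tilde y$ lie on opposite sides of one, so the two solutions have indices zero and one in some order. ∎

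The last assertion of Theorem 1 now follows along subsequences. For $\theta\to\infty$ it comes from the symmetry of the limit law in Theorem 2. For finite $\theta$ it comes from (32).

## 8 Conclusions

Three properties appear together in the argument of Parisi and Rizzo: the fermionic determinant vanishes, minima and saddles cancel at leading order, and each solution has a zero mode. In the range (8) the first two always hold, while the third holds exactly when $NT\to\infty$. The step that fails at $T$ of order $1/N$ is the replacement of $s(0)$ on an individual solution by its saddle-point value. SUSY breaking then says only that $G$ has mean $\theta$ before reweighting. By (32) this is enough to balance the minima against the saddles. The two members of a pair sit on the two branches of $ye^{-y}=\text{const}$, and the inflection point of [5, 6] is the merging of the branches at $y=1$.

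There is no conflict with [6] at fixed temperature. Since $T$ may tend to zero arbitrarily slowly in (8), the results include the limit in which $N\to\infty$ first and $T\to0$ afterwards. In that limit they confirm the order $N^{-1/2}$ of the isolated eigenvalue and show that its coefficient diverges as $T^{-1/2}$. They also give the leading finite-size correction asked for in [6], namely the prefactor $2A/\sqrt{\pi\rho NT}$.

We have not treated $NT\to0$, nor the law of the solutions in a typical sample. The results are statements about the critical points of (1), and we make no claim that these describe the Gibbs measure at such low temperatures.
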